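# Almost global regulation of the nonholonomic integrator via energy pumping-and-damping: a short proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yi, Ortega and Zhang showed that a smooth, time-invariant state-feedback drives the nonholonomic integrator to the origin, or to a prescribed energy level, from every initial state outside the union of a plane and a line. We prove this theorem by differentiating the product of the three coordinates and integrating one inequality. No invariance principle, Barbalat's lemma or case distinction is needed. The proof covers both objectives for every positive gain and gives an explicit algebraic bound on the errors. For chained systems of higher order, the same computation shows that every trajectory with nonzero third coordinate either attains the objective or approaches an explicit set of undesired equilibria.

## 1. Introduction

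By Brockett's necessary condition [2], no smooth, time-invariant state-feedback makes the origin of the nonholonomic integrator asymptotically stable. The usual remedies are time-varying [8], discontinuous [1, 3] or switching [5] controllers. Another option is to keep the feedback smooth and relax the objective, as in the field-oriented design of Escobar, Ortega and Reyhanoglu [4].

Following the latter route, Yi, Ortega and Zhang [12] combined interconnection and damping assignment passivity-based control (IDA-PBC) [7] with energy pumping-and-damping (EPD). Their main theorem [12, Proposition 2] states that a polynomial feedback regulates the nonholonomic integrator from all initial states at which
$$
h(x):=(x_1^2+x_2^2)\,x_3^2
$$
is nonzero. Their proof first reduces the problem to a detectability condition, using a Lyapunov function and Barbalat's lemma. It then verifies this condition with LaSalle's principle, by a case analysis of the residual dynamics that ends with a separate argument for each objective. The companion work [11] on orbital stabilization also relies on LaSalle's principle. We know of no other proof of the theorem.

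The purpose of this note is to give a direct one. From [12] we keep the controller and the observation that both regulation errors decay exponentially in the variable
$$
\tau(t):=\int_0^t x_2^2(s)\,ds. \tag{1}
$$
The whole difficulty is to show that $\tau(t)\to\infty$. We do this by estimating $\int_0^t h$ in two ways.

- From below, it is at least $t\,h(0)e^{-(2+\gamma)\tau(t)}$, where $\gamma$ is the controller gain.
- From above, it is at most a constant times $1+\tau(t)$, as one sees by differentiating $x_1x_2x_3$.

When $h(0)>0$, these two bounds force $\tau$ to diverge and give a rate. They also remove the restriction $\gamma=1$ that [12] imposes for regulation to the origin.

Differentiating a cross term is a classical device, associated with Matrosov's auxiliary functions [6]; see [10] for a treatment by integral estimates. The closest instance we know is due to Teel, Loría, Panteley and Popović [9, Section 2.1]. For a different, time-varying controller of the nonholonomic integrator, they use the product of the damped state and its forcing term as one of five auxiliary functions. Our cross term is of the same type. What we add is that, for the feedback of [12], this one product controls the function $h$ that defines the excluded set, so the argument closes at once. No result from the cited papers is used in our proofs.

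Section 2 recalls the controller. Section 3, which can be read on its own, proves the main theorem. Section 4 treats chained systems, and Section 5 concludes.

**Notation.** $|\cdot|$ is the Euclidean norm, $e_2$ is the second standard basis vector, and $\mathcal L_2$ is the space of square-integrable functions on $[0,\infty)$. For a function $f$ of the state, $f(t)$ stands for $f(x(t))$.

## 2. Regulation via EPD IDA-PBC

For $n\ge3$, consider the chained system $\dot x=S(x)u$ given by
$$
\dot x_1=u_1,\qquad \dot x_2=u_2,\qquad \dot x_i=x_{i-1}u_1\quad(3\le i\le n). \tag{2}
$$
The nonholonomic integrator is the case $n=3$. Fix $\beta_\ell\ge0$ and $\gamma>0$. Let $x_\ell:=\mathrm{col}(x_1,x_2,x_4,\dots,x_n)$ and
$$
H_\ell:=\tfrac12|x_\ell|^2,\qquad E:=H_\ell-\beta_\ell,\qquad \phi:=x_1+\sum_{i=3}^{n-1}x_ix_{i+1}.
$$
The feedback of [12] is
$$
u_1=-x_2x_3,\qquad u_2=x_3\phi-\gamma Ex_2, \tag{3}
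$$
and the control objective is
$$
\lim_{t\to\infty}E(t)=0,\qquad \lim_{t\to\infty}x_3(t)=0. \tag{4}
$$
For $\beta_\ell>0$ this is *energy regulation*. For $\beta_\ell=0$ it is *state regulation*, that is, $x(t)\to0$.

Besides convergence, Propositions 2 and 3 of [12] contain algebraic claims that identify (3) as an EPD IDA-PBC. We collect them in the next lemma, which is checked in Appendix A and plays no role in the convergence proofs.

**Lemma 1.** Let $v:=\mathrm{col}(1,0,x_3,\dots,x_{n-1})\in\mathbb R^{n-1}$ and
$$
H_0:=\tfrac12x_3^2,\quad J_0:=0,\quad R_0:=x_2^2,\quad J_\ell:=x_3(e_2v^\top-ve_2^\top),\quad R_\ell:=\gamma E\,e_2e_2^\top .
$$
The closed loop (2), (3) has the port-Hamiltonian form
$$
\dot x_\ell=(J_\ell-R_\ell)\nabla H_\ell,\qquad \dot x_3=(J_0-R_0)\nabla H_0, \tag{5}
$$
and the following conditions hold.

- **C1.** (Matching.) The vector field $F$ of (5), written in the coordinates $x$, satisfies $A^\top F=0$ whenever $A^\top S=0$. The feedback (3) equals $(S^\top S)^{-1}S^\top F$.
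- **C2.** (Pumping-and-damping.) $(R_\ell+R_\ell^\top)E\ge0$.
- **C3.** (Minimum.) $H_\ell+H_0$ has a positive definite Hessian, and its only critical point is the origin.

Moreover, the dissipation function is
$$
Q:=R_0|\nabla H_0|^2+E\,\nabla H_\ell^\top R_\ell\nabla H_\ell=x_2^2\,(x_3^2+\gamma E^2). \tag{6}
$$

## 3. Nonholonomic Integrator

For $n=3$ we have $H_\ell=\frac12(x_1^2+x_2^2)$ and $E=H_\ell-\beta_\ell$, and the closed loop is
$$
\dot x_1=-x_2x_3,\qquad \dot x_2=x_1x_3-\gamma Ex_2,\qquad \dot x_3=-x_2^2x_3. \tag{7}
$$

**Proposition 1.** Consider (7) with any $\beta_\ell\ge0$ and $\gamma>0$.

- **P1.** Every solution exists and is bounded on $[0,\infty)$, and $|x_3|$ and $|E|$ are nonincreasing.
- **P2.** If $h=(x_1^2+x_2^2)x_3^2$ is nonzero at $t=0$, then $x_3(t)\to0$ and $E(t)\to0$. More precisely, there is $k>0$, depending on $x(0)$, $\beta_\ell$ and $\gamma$, such that for all $t>0$
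$$
|x_3(t)|\le|x_3(0)|\Big(\frac kt\Big)^{\frac1{3+\gamma}},\qquad |E(t)|\le|E(0)|\Big(\frac kt\Big)^{\frac\gamma{3+\gamma}}.
$$

*Proof.* From (7) we have $\dot x_3=-x_2^2x_3$ and $\dot E=x_1\dot x_1+x_2\dot x_2=-\gamma x_2^2E$. Hence, with $\tau(t)=\int_0^tx_2^2$,
$$
x_3=x_3(0)e^{-\tau},\qquad E=E(0)e^{-\gamma\tau}. \tag{8}
$$
The solution is therefore bounded, so it exists for all $t\ge0$, and **P1** holds. Also $H_\ell=H_\ell(0)e^{-\gamma\tau}+\beta_\ell(1-e^{-\gamma\tau})\ge H_\ell(0)e^{-\gamma\tau}$, so
$$
h=2H_\ell x_3^2\ \ge\ h(0)\,e^{-(2+\gamma)\tau}. \tag{9}
$$

Now let $W:=x_1x_2x_3$. By (7),
$$
\dot W=x_1^2x_3^2-\gamma E\,x_1x_2x_3-x_2^2\,(x_3^2+W).
$$
Since $2\gamma E\,x_1x_2x_3\le x_1^2x_3^2+\gamma^2E^2x_2^2$ and $h=x_1^2x_3^2+x_2^2x_3^2$, this gives
$$
h\ \le\ 2\dot W+x_2^2\,(3x_3^2+\gamma^2E^2+2W). \tag{10}
$$
Let $c>0$ be an upper bound for $3x_3^2+\gamma^2E^2+4|W|$ along the solution. Integrating (9) and (10), and using that $\tau$ is nondecreasing, we get
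$$
t\,h(0)\,e^{-(2+\gamma)\tau(t)}\ \le\ \int_0^th(s)\,ds\ \le\ c\,\big(1+\tau(t)\big)\ \le\ c\,e^{\tau(t)}. \tag{11}
$$
Thus $e^{-(3+\gamma)\tau(t)}\le k/t$ with $k:=c/h(0)$. Substituting in (8) proves **P2**. ∎

**Remark 1.** Lemma 1 and Proposition 1 together give all of [12, Proposition 2], with the same inadmissible set $\mathcal I=\{h=0\}$. This set is the union of the plane $x_3=0$ and the $x_3$-axis, so it is nowhere dense and has measure zero. The detectability condition of [12] asks that $Q(t)\to0$ and $x(0)\notin\mathcal I$ together imply (4). It holds because, by **P2**, the second hypothesis alone suffices.

**Remark 2.** By **P1**, the proper function $E^2+x_3^2$ is nonincreasing. Its zero set, which is the origin when $\beta_\ell=0$, is therefore Lyapunov stable. There is no conflict with [2]: the $x_3$-axis consists of equilibria, so the origin is not asymptotically stable.

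**Remark 3.** Since $|x_1x_2|\le H_\ell\le\max\{H_\ell(0),\beta_\ell\}$, one may take
$$
k=\frac{3x_3^2(0)+\gamma^2E^2(0)+4|x_3(0)|\max\{H_\ell(0),\beta_\ell\}}{h(0)}.
$$
Hence the convergence is uniform on compact sets of admissible initial states. We do not claim that the exponents in **P2** are optimal. For $\beta_\ell=0$, however, the decay cannot be faster than algebraic, because $\dot H_\ell\ge-2\gamma H_\ell^2$ gives $H_\ell(t)\ge H_\ell(0)/(1+2\gamma H_\ell(0)t)$.

**Remark 4.** Unlike an argument based on LaSalle's principle, the proof does not need the closed loop to be autonomous. Let the gain be any measurable function with $0<\gamma_-\le\gamma(t)\le\gamma_+<\infty$. Then $E=E(0)\exp(-\int_0^t\gamma x_2^2)$, so $|E|\le|E(0)|e^{-\gamma_-\tau}$. Inequalities (9)–(11) hold with $\gamma_+$ in place of $\gamma$, with (10) valid almost everywhere. So (4) again holds whenever $h(0)\ne0$.

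## 4. Nonholonomic Systems in Chained Form

For $n\ge4$ the feedback (3) vanishes on the nonempty set
$$
\mathcal Z:=\{x\in\mathbb R^n\mid x_2=0,\ \phi=0,\ x_3\ne0,\ E\ne0\},
$$
whose points are equilibria that violate (4). Proposition 3 of [12] asserts that trajectories starting near the target either satisfy (4) or converge to $\mathcal Z$. The cross term of Section 3 yields this alternative for $x_3(0)\neq0$, without the closeness assumption.

**Proposition 2.** Consider (2), (3) with $n\ge4$, $\beta_\ell\ge0$ and $\gamma>0$.

- **S1.** Every solution exists and is bounded on $[0,\infty)$, and satisfies (8).
- **S2.** If $x_3(0)\ne0$, then (4) holds or $\operatorname{dist}(x(t),\mathcal Z)\to0$. If also $E(0)\ne0$ and (4) fails, then every limit point of the solution belongs to $\mathcal Z$.

*Proof.* We have $\dot x_3=-x_2^2x_3$ and $\dot E=\phi u_1+x_2u_2=-\gamma x_2^2E$, which gives **S1** as before. If $\tau(t)\to\infty$, then (4) follows from (8). Suppose instead that $\tau(\infty)<\infty$, that is, $x_2\in\mathcal L_2$.

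The polynomial $w:=x_3\phi$ does not involve $x_2$, and each $\dot x_i$ with $i\ne2$ contains the factor $u_1=-x_2x_3$. Hence
$$
\dot x_2=w-\gamma Ex_2,\qquad \dot w=b\,x_2, \tag{12}
$$
where $b$ is a polynomial in $x$ and so is bounded along the solution. The bounded function $W:=x_2w$ satisfies $\dot W=w^2-\gamma Ex_2w+bx_2^2$. As in (10), it follows that
$$
w^2\le2\dot W+x_2^2\,(\gamma^2E^2-2b).
$$
Integration gives $w\in\mathcal L_2$, and then $\dot x_2,\dot w\in\mathcal L_2$ by (12). Thus $x_2^2+w^2$ is integrable and has an integrable derivative, so it tends to zero.

By (8), at every limit point of the solution we therefore have
$$
x_2=0,\qquad x_3=x_3(0)e^{-\tau(\infty)}\ne0,\qquad \phi=0,\qquad E=E(0)e^{-\gamma\tau(\infty)}.
$$
If $E(0)\ne0$, such a point lies in $\mathcal Z$. If $E(0)=0$, it lies in the closure of $\mathcal Z$. Indeed, if we vary $x_n$ and adjust $x_1$ to keep $\phi=0$, then $E$ becomes a polynomial of degree two in $x_n$, whose zeros are isolated. Since the solution is bounded, $\operatorname{dist}(x(t),\mathcal Z)\to0$. ∎

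**Remark 5.** The hypothesis $x_3(0)\ne0$ is not written in [12, Proposition 3], but it cannot be dropped, even near the target. For $a\ne0$ with $a^2\ne2\beta_\ell$, the point $\mathrm{col}(a,0,\dots,0)$ is an equilibrium with $E\ne0$ and $\phi\ne0$, so it satisfies neither alternative. Such points come arbitrarily close to the target as $a^2\to2\beta_\ell$.

## 5. Concluding remarks

The almost global regulation theorem of [12] for the nonholonomic integrator follows from the two-sided estimate (11), which treats energy and state regulation together for every positive gain. In dimension three the estimate closes because $x_2^2x_3^2+(x_3\phi)^2$ equals $2H_\ell x_3^2$. For $n\ge4$ this identity fails and the equilibria in $\mathcal Z$ appear. There we obtain the alternative of Proposition 2 and make no claim of almost global regulation.

## Appendix A. Proof of Lemma 1

System (2) reads $\dot x_\ell=vu_1+e_2u_2$, $\dot x_3=x_2u_1$. Since $\nabla H_\ell=x_\ell$, $v^\top x_\ell=\phi$ and $e_2^\top x_\ell=x_2$,
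$$
(J_\ell-R_\ell)\nabla H_\ell=-x_2x_3\,v+(x_3\phi-\gamma Ex_2)\,e_2=vu_1+e_2u_2 .
$$
Also $(J_0-R_0)\nabla H_0=-x_2^2x_3=x_2u_1$. This proves (5), that is, $F=Su$. By construction, $J_\ell$ is skew-symmetric and $R_0\ge0$.

Condition **C1** follows from $F=Su$ because $S$ has full column rank. Condition **C2** reads $2\gamma E^2e_2e_2^\top\ge0$, and **C3** holds because $H_\ell+H_0=\frac12|x|^2$. Substitution gives (6). ∎

The expressions for $Q$ displayed in [12, Propositions 2 and 3] differ from (6) by a sign and, for $n=3$, by the factor $\frac12$ in $H_\ell$. Formula (6) is the one that follows from the definition of $Q$ given there.
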